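# When do single views determine a distribution of 3D shapes?

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised 3D learning fits a distribution of shapes whose rotated projections match a collection of 2D views. Each object is seen only once. The approach is used for pose lifting and for flexible molecules in cryo-electron microscopy, but it has been unclear which continuous distributions it can recover. We find the exact number of shape parameters that can always be recovered for point clouds. Under uniformly random poses, every two-parameter distribution of non-planar shapes is determined by its views, with no restriction on the competing shape distribution. With three parameters this fails, even for arbitrarily small deformations of any given shape. When the pose distribution is unknown, failure starts at two parameters. For generic models on $N+1$ points the threshold is then exactly $2N-4$ parameters. We also show that every distribution of non-planar conformations of a molecule with fixed bond lengths and angles is determined, however many torsion angles it has.

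## 1 Introduction

Three-dimensional ground truth is expensive for human poses and often unobtainable for flexible molecules, whereas two-dimensional views are plentiful. Self-supervised methods therefore propose 3D shapes, rotate them at random, and ask that their projections be distributed like the data. This has worked for pose lifting (Drover et al., 2018; Chen et al., 2019) and for cryo-electron microscopy, or cryo-EM (Gupta et al., 2020; 2021).

The true distribution minimizes any such matching loss, but it need not be the only minimizer. A single rigid object is seen from every side. In a continuous family no shape is ever seen twice, so a false shape can take each of its views from a different true shape. Existing guarantees for invariant models assume a generic measurement operator (Tachella et al., 2023), which a camera or a microscope is not.

We study the fixed orthographic projection of a point cloud. Our contributions are:

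- Prove that under uniform poses every two-parameter distribution of non-planar shapes is identifiable, without smoothness or genericity (Theorem 4.1).
- Construct three-parameter counterexamples arbitrarily close to every non-planar shape (Theorem 4.2).
- Determine the worst-case and generic thresholds when the pose distribution is unknown (Theorems 4.3 and 4.5).
- Give an explicit criterion that covers arbitrary distributions of torsion angles (Theorem 4.4).
- Extend the positive results to unlabeled atoms (Corollary 4.3).

All results concern population laws. Proofs are in Appendix A.

## 2 Related Work

Bora et al. (2018) learn generative models from lossy measurements. Their guarantee applies when the measurement law determines the signal law. Tachella et al. (2023) prove that a $k$-dimensional model invariant under a cyclic group is identified by almost every operator with more than $2k+c+1$ rows, where $c$ is the largest multiplicity in the representation. They list electron microscopy among the applications, but its operator is fixed and its group is not cyclic. Tachella & Davies (2026) survey the area.

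Panaretos (2009) studies the recovery of one structure from projections at unobserved angles. We follow his use of Gram matrices. Gupta et al. (2021) recover one structure by distribution matching, and Gupta et al. (2020) extend the method to continuous families. Theorem 4.2 shows that a guarantee in the latter setting needs a restriction on the family. Bandeira et al. (2023) analyze finite mixtures through invariant theory. Katsevich et al. (2015) recover the mean and covariance of a heterogeneous sample. Balanov et al. (2026) show that projection preserves invariant moments up to an order equal to the image dimension. Lemma 4.2 uses the same Fourier slice argument.

Ullman (1979) proves uniqueness for several views of a rigid object. Bregler et al. (2000) introduce linear models of non-rigid shapes, and Akhter et al. (2009) study uniqueness within such models. Our competing distribution is not confined to any shape model.

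Three of our arguments adapt older ideas. Theorem 4.2 uses an ambiguity between prolate and oblate ellipsoids, of a kind known in stereology (Cruz-Orive, 1976). Theorem 4.4 uses the fact that two views of one object have a common line (Van Heel, 1987). Theorem 4.5 uses the parameter counting of Sauer et al. (1991).

## 3 Background and Definitions

### 3.1 Problem Setting

An object consists of labeled points $x_0,\dots,x_N\in\mathbb R^3$, with $N\ge3$. We remove translations by recording the matrix $M\in\mathbb R^{3\times N}$ with columns $x_j-x_0$. Its **shape** and its **view** are
$$S(M)=M^\top M\qquad\text{and}\qquad \pi M,\quad \pi=\begin{pmatrix}1&0&0\\0&1&0\end{pmatrix}.$$
Two matrices have the same shape exactly when they differ by left multiplication by an element of $O(3)$.

The matrix $M$ has an unknown law $P$. The learner receives the law of $\pi M$, called the view law. Independent Gaussian noise of known covariance changes nothing, since its characteristic function can be divided out.

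No view distinguishes $M$ from its mirror image $JM$, where $J=\operatorname{diag}(1,1,-1)$. We therefore replace every law by the average of itself and its image under $J$. This preserves the view law and the shape law.

### 3.2 Definitions and Notations

**Notation:** $\mathcal H^2$ is two-dimensional Hausdorff measure. The group $O(3)$ carries Haar measure. We identify symmetric matrices with quadratic forms and vectors with linear forms.

**Definition 3.1 (Pose Models).** A law has *uniform pose* if it is invariant under $M\mapsto RM$ for all $R\in O(3)$. It has *diffuse pose* if it is absolutely continuous with respect to some law with uniform pose.

Diffuse pose allows any density of rotations, including one that depends on the shape or vanishes on part of the group.

**Definition 3.2 (Identifiability).** $P$ is *identifiable under uniform pose* if no other law with uniform pose has the same view law. Identifiability under diffuse pose is defined in the same way.

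**Definition 3.3 (Shared Direction).** A matrix $V$ *shares* the unit vector $u$ with a shape $S$ if $\pi RV=\pi M$ for some $R\in O(3)$ with third row $u$ and some $M$ of shape $S$. We call $S$ a *rival* of $V$ if $S\ne S(V)$ and at least one of these two shapes has rank 3.

## 4 Single Views – Analytical Insights

The analysis has two parts: 1) uniform pose, and 2) unknown pose. The following assumption is in force throughout.

**Assumption 1-A. Non-Planar Objects:** $M$ has rank 3 with $P$-probability one.

Competing laws need not satisfy it. Both parts use the next lemma.

**Lemma 4.1.** *Let $V$ have rank at least 2.*

1. *$V$ shares at most eight directions with any one rival.*
2. *If $Z$ is an $\mathcal H^2$-null set of rivals, the directions that $V$ shares with members of $Z$ form a null subset of the sphere.*

Informally, a false shape needs a two-dimensional supply of true shapes to account for its views.

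### 4.1 Uniform Pose Settings

**Assumption 2-A. Uniform Pose:** $P$ has uniform pose.

**Assumption 2-B. Two Shape Parameters:** The shape law of $P$ is carried by a Borel set of $\sigma$-finite $\mathcal H^2$ measure.

This includes every countable mixture of Lipschitz generative models with at most two latent variables. The latent distributions are arbitrary.

**Lemma 4.2.** *Two laws with uniform pose have the same view law if and only if they give $B^\top S(M)B$ the same law for every $B\in\mathbb R^{N\times2}$.*

For a symmetric matrix $S_0$ and a vector $a\ne0$, define the *elementary families*
$$\mathcal F_1=\{S:\operatorname{rank}(S-S_0)\le1\},\qquad \mathcal F_2=\{S_0+az^\top+za^\top:z\in\mathbb R^N\}.$$
The second consists of the quadratic forms that agree with $S_0$ on $a^\perp$.

**Lemma 4.3.** *If two laws with uniform pose have the same view law, their shape laws have the same restriction to every elementary family.*

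**Theorem 4.1 (Two Parameters Always Suffice).** *Under Assumptions 1-A, 2-A and 2-B, $P$ is identifiable under uniform pose.*

Counting dimensions cannot prove this, because a two-parameter family can supply all the views of a false shape. The proof shows that two different laws with the same views would have to disagree on an elementary family. Lemma 4.3 excludes that.

### 4.2 Three-Parameter Examples

Take two rigid tripods connected by a ball joint, so that $M=(R,\,RU)$ with $R$ uniform on $O(3)$. Under $P$, let $U$ be independent and uniform on $SO(3)$. Under $Q$, let it be uniform on the other component of $O(3)$. In both cases the view is a pair of independent uniform orthonormal 2-frames. The shape determines $U$, so the two shape laws are mutually singular. This is the familiar depth reversal, applied to one part of the object.

That example needs a joint that rotates freely. Small deformations are enough as well.

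**Theorem 4.2 (Three Parameters Fail Near Every Shape).** *Let $M_0$ have rank 3 and let $\varepsilon>0$. There are two laws with uniform pose and the same view law whose shapes lie in disjoint three-dimensional semialgebraic subsets of*
$$\{M_0^\top CM_0:\ I\preceq C\preceq(1+\varepsilon)I\}.$$

Informally, up to an overall scale, one law stretches the object along a random axis and the other flattens it. No number of single views tells them apart.

### 4.3 Unknown Pose Settings

**Assumption 3-A. Diffuse Pose:** $P$ has diffuse pose.

For a Borel set $\mathcal X$ of rank-3 matrices, put
$$\Omega(V,\mathcal X)=\{R\in O(3):\ \pi RV=\pi M\text{ for some }M\in\mathcal X\text{ with }S(M)\ne S(V)\}.$$
This is a projection of a Borel set, so it is Haar measurable. Call $\mathcal X$ *exclusive* if $\Omega(V,\mathcal X)$ is null for every $V$.

**Lemma 4.4.** *Under Assumption 3-A, if $P$ is carried by an exclusive set, then $P$ is identifiable under diffuse pose.*

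**Theorem 4.3 (Worst-Case Threshold).** *Under Assumptions 1-A and 3-A, $P$ is identifiable under diffuse pose whenever its shape law is carried by an $\mathcal H^2$-null set. For every $N\ge4$, some two-parameter law satisfying both assumptions is not identifiable under diffuse pose.*

Many models with far more parameters are still identifiable.

**Assumption 3-B. Countable Ambiguity Along a Line:** $P$ is carried by a Borel set $\mathcal X$ such that, for every $h\in\mathbb R^N$, the matrices in $\mathcal X$ with first row $h$ have only countably many shapes.

**Theorem 4.4 (Line Criterion).** *Under Assumptions 1-A, 3-A and 3-B, $P$ is identifiable under diffuse pose.*

**Corollary 4.1.** *Let Assumptions 1-A and 3-A hold. Suppose that $|x_1-x_0|$ is almost surely constant. Suppose also that each $j\ge2$ has indices $p,q<j$ such that, almost surely, $x_p\ne x_q$ and the distances $|x_j-x_p|$ and $|x_j-x_q|$ are constant. Then $P$ is identifiable under diffuse pose.*

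Every connected molecule with fixed bond lengths and angles has this form. Order the atoms so that each is bonded to an earlier atom $p$, and let $q<j$ be a neighbor of $p$. A chain has $N-2$ torsion angles, and their joint law is arbitrary. The learner need not know the bonds or their lengths.

**Corollary 4.2.** *Let $M=Rf(\zeta)$ satisfy Assumption 1-A, where $f$ is real analytic on a connected open set $U\subset\mathbb R^k$ and $(\zeta,R)$ has a density. If the map $(\zeta,\omega)\mapsto\omega^\top f(\zeta)$ on $U\times\mathbb S^2$ has rank $k+2$ at one point, then $P$ is identifiable under diffuse pose.*

For generic models the number of parameters can be about twice as large.

**Theorem 4.5 (Generic Threshold).** *Let $f_0:[0,1]^k\to\mathbb R^{3\times N}$ be Lipschitz. Let $f=f_0+g$, where the entries of $g$ are polynomials of degree at most $3N$ whose coefficients have a joint density. The following hold almost surely.*

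1. *If $k\le2N-4$, every law that satisfies Assumptions 1-A and 3-A and is carried by $\{Rf(\zeta)\}$ is identifiable under diffuse pose.*
2. *If $k\ge2N-3$ and $f_0$ is $C^1$ near some interior point, the law of $Rf(\zeta)$, with $R$ and $\zeta$ independent and uniform, is not identifiable under diffuse pose.*

The perturbation $g$ can be arbitrarily small.

### 4.4 Effect of Unlabeled Points

In cryo-EM the points carry no labels. Model a molecule as $\sum_{j=0}^Nc_j\delta_{x_j}$, with distinct atoms and fixed masses $c_j>0$. Its image is the projection of this measure, up to a translation of the plane.

**Corollary 4.3.** *The positive results above remain true for these images, up to translation and mirror image. The competitor may be any random finite positive measure on $\mathbb R^3$ with uniform or diffuse pose, respectively.*

The counterexamples also persist in the sense that equal laws of labeled views give equal laws of images.

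## 5 Conclusion

The table gives the largest integer number of shape parameters for which single views guarantee identification.

| Pose model | Every non-planar model | Generic model |
|---|---|---|
| Uniform | exactly $2$ | at least $2N-4$ |
| Diffuse | exactly $1$ (for $N\ge4$) | exactly $2N-4$ |

Molecules with fixed bond lengths and angles are identifiable in both pose models.

Under uniform pose we have not determined the exact generic threshold, nor treated fractal families that fail Assumption 2-B but have dimension below three. Extending Theorem 4.1 from point clouds to general densities, and finding finite-sample rates, also remain open.

## References

- Akhter, I., Sheikh, Y., and Khan, S. In defense of orthonormality constraints for nonrigid structure from motion. *CVPR*, 2009.
- Balanov, A., Bendory, T., and Edidin, D. Group-invariant moments under tomographic projections. arXiv:2604.08330, 2026.
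- Bandeira, A. S., Blum-Smith, B., Kileel, J., Niles-Weed, J., Perry, A., and Wein, A. S. Estimation under group actions: recovering orbits from invariants. *Appl. Comput. Harmon. Anal.*, 2023.
- Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.
- Bora, A., Price, E., and Dimakis, A. G. AmbientGAN: generative models from lossy measurements. *ICLR*, 2018.
- Bregler, C., Hertzmann, A., and Biermann, H. Recovering non-rigid 3D shape from image streams. *CVPR*, 2000.
- Chen, C.-H., et al. Unsupervised 3D pose estimation with geometric self-supervision. *CVPR*, 2019.
- Cruz-Orive, L.-M. Particle size-shape distributions: the general spheroid problem, I. *J. Microscopy*, 1976.
- Drover, D., et al. Can 3D pose be learned from 2D projections alone? *ECCV Workshops*, 2018.
- Gupta, H., Phan, T. H., Yoo, J., and Unser, M. Multi-CryoGAN: reconstruction of continuous conformations in cryo-EM using generative adversarial networks. *ECCV Workshops*, 2020.
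- Gupta, H., McCann, M. T., Donati, L., and Unser, M. CryoGAN: a new reconstruction paradigm for single-particle cryo-EM via deep adversarial learning. *IEEE Trans. Comput. Imaging*, 2021.
- Katsevich, E., Katsevich, A., and Singer, A. Covariance matrix estimation for the cryo-EM heterogeneity problem. *SIAM J. Imaging Sci.*, 2015.
- Panaretos, V. M. On random tomography with unobservable projection angles. *Ann. Statist.*, 2009.
- Sauer, T., Yorke, J. A., and Casdagli, M. Embedology. *J. Stat. Phys.*, 1991.
- Tachella, J., Chen, D., and Davies, M. Sensing theorems for unsupervised learning in linear inverse problems. *JMLR*, 2023.
- Tachella, J. and Davies, M. Self-supervised learning from noisy and incomplete data. arXiv:2601.03244, 2026.
- Ullman, S. The interpretation of structure from motion. *Proc. R. Soc. Lond. B*, 1979.
- van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
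- Van Heel, M. Angular reconstitution: a posteriori assignment of projection directions for 3D reconstruction. *Ultramicroscopy*, 1987.

## A Theoretical Analysis

### A.1 Preliminaries

We use three standard facts (Bochnak et al., 1998; van den Dries, 1998). A Nash manifold is a semialgebraic real analytic submanifold.

- **(F1)** Every semialgebraic set is a finite union of connected Nash manifolds.
- **(F2)** A semialgebraic subset of $\mathbb R^p\times\mathbb R^q$ with finite fibers over $\mathbb R^p$ is a finite union of graphs of $C^1$ maps defined on $C^1$ submanifolds.
- **(F3)** Let $Z$ be a semialgebraic set with empty interior in a product $\mathcal A\times\mathcal A'$ of connected Nash manifolds. Outside a lower-dimensional semialgebraic subset of $\mathcal A'$, the fibers of $Z$ have dimension less than $\dim\mathcal A$.

#### A.1.1 Proof of Lemma 4.1

Write the two shapes as $S_1,S_2$, with $S_1$ of rank 3. Let $E_i$ be the range of $S_i$, and put $q_i(\xi)=\xi^\top S_i^+\xi$ on $E_i$, where $S_i^+$ is the pseudoinverse.

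If $M$ has shape $S_1$, then $MS_1^+M^\top=I$. So the rows of $\pi M$ form a $q_1$-orthonormal basis of a plane $\Pi\subset E_1$. The Gram matrix $Y=(\pi M)^\top\pi M$ therefore depends only on $\Pi$.

If this view also belongs to $S_2$, then $\Pi\subset E_1\cap E_2$. When $E_1\ne E_2$, at most one plane qualifies. When $E_1=E_2$, the same two rows are also $q_2$-orthonormal, so the nonzero form $q_1-q_2$ vanishes on $\Pi$. The linear form defining $\Pi$ then divides $q_1-q_2$, and at most two planes qualify.

Thus $Y$ takes at most two values. For a shared direction $u$ we have $Y=S(V)-ww^\top$ with $w=V^\top u$, so $w$ takes at most four values. Since $V$ has rank at least 2, each $w$ comes from at most two unit vectors. This proves part 1.

The pairs $(S,u)$ in which $S$ is a rival and $u$ is shared form a semialgebraic set with finite fibers. By (F2), it is a finite union of graphs of locally Lipschitz maps. Such maps send $\mathcal H^2$-null sets to $\mathcal H^2$-null sets, which proves part 2. ∎

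### A.2 Uniform Pose Proofs

#### A.2.1 Proof of Lemma 4.2

The view laws agree exactly when the characteristic functions $\mathbb E e^{i\langle\Theta,M\rangle}$ agree at every $\Theta$ with zero third row. By invariance, this is equivalent to agreement at every $\Theta$ of rank at most 2. These are the matrices $\Theta'B^\top$ with $\Theta'\in\mathbb R^{3\times2}$ and $B\in\mathbb R^{N\times2}$.

Since $\langle\Theta'B^\top,M\rangle=\langle\Theta',MB\rangle$, the condition says that the laws of $MB$ agree for every $B$. The law of $MB$ is $O(3)$-invariant, so it determines and is determined by the law of its Gram matrix. ∎

#### A.2.2 Proof of Lemma 4.3

Let $\mu,\mu'$ be the shape laws. For $B=(b_1,b_2)$, define
$$\tau_1(S,B)=\det\big(B^\top(S-S_0)B\big),\qquad \tau_2(S,B)=\kappa^\top(S-S_0)\kappa,$$
where $\kappa=(a\cdot b_2)b_1-(a\cdot b_1)b_2$. As $B$ varies, $\kappa$ ranges over $a^\perp$. Hence $\tau_i(S,\cdot)$ is the zero polynomial exactly when $S\in\mathcal F_i$.

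By Fubini's theorem, for almost every $B$ the set $\{\tau_i(\cdot,B)=0\}$ equals $\mathcal F_i$ up to a $(\mu+\mu')$-null set. For fixed $B$, $\tau_i$ is a function of $B^\top SB$. Lemma 4.2 now shows that the restrictions of $\mu$ and $\mu'$ to $\mathcal F_i$ have the same image under
$$S\mapsto b^\top(S-S_0)b\tag{1}$$
for almost every $b$.

On $\mathcal F_2$, the vector $z$ is determined by $S$, and (1) equals $2(a\cdot b)(z\cdot b)$. The two induced measures of $z$ therefore have equal Fourier transforms at almost every $b$. By continuity the transforms agree everywhere, so the measures coincide.

Split $\mathcal F_1$ into $\{S_0\}$ and the two parts $\{S_0\pm zz^\top:z\ne0\}$, and give $z$ a uniformly random sign. For almost every $b$, we have $z\cdot b\neq0$ almost everywhere, so the sign of (1) identifies the part. The masses at $S_0$ therefore agree. On each other part, (1) determines $|z\cdot b|$, and hence the Fourier transform $\int\cos(z\cdot b)$. Again the measures coincide. ∎

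#### A.2.3 Proof of Theorem 4.1

Suppose another law with uniform pose has the same view law. Subtract the common part of the two shape laws and normalize. This gives mutually singular probability measures $\mu,\mu'$ that still produce the same view law. The measure $\mu$ is carried by a set $X$ of rank-3 shapes with $\sigma$-finite $\mathcal H^2$ measure.

We will show that $\mu(\mathcal F)>0$ for some elementary family $\mathcal F$. This contradicts Lemma 4.3.

**Step 1: a coupling with a density.** Choose a Borel representative $M_S$ of each shape. Let $M=RM_S$ with $S\sim\mu$ and $R$ independent and uniform. Define $M'=R'M_{S'}$ from $\mu'$ in the same way. Since the view laws agree, we can couple $(S,R)$ and $(S',R')$ so that $\pi M=\pi M'$.

Almost surely $S\ne S'$, the matrix $M'$ has rank at least 2, and
$$S-S'=ww^\top-w'w'^\top,\tag{2}$$
where $w,w'$ are the third rows of $M,M'$. Let $\nu$ be the law of $(S,S')$.

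Given $S'$, the third row of $R'$ is uniform on the sphere, and it is a direction that $M_{S'}$ shares with $S$. By Lemma 4.1, the conditional law of $S$ gives no mass to $\mathcal H^2$-null sets. The same holds with $S$ and $S'$ exchanged. In particular,
$$\nu\ll\mathcal H^2|_X\otimes\mu'.$$
This product is $\sigma$-finite. A joint density vanishes almost everywhere on the set where one of its marginal densities vanishes. It follows that every restriction of $\nu$ is absolutely continuous with respect to the product of its own marginals.

Whenever $S-S'$ has rank 2, let $L(S,S')$ be its range. By (2), $L=\operatorname{span}(w,w')$ under the coupling. We claim:
$$\text{given either }S\text{ or }S',\text{ each event }\{L=L_0\}\text{ has probability zero.}\tag{3}$$

Given $S$, we have $w=M_S^\top u$ with $u$ uniform and $M_S$ of rank 3. So $w\in L_0$ has probability zero. Given $S'$, the same argument applies to $w'$ unless the range of $S'$ equals $L_0$. In that case $L_0$ is the row space of $\pi M'=\pi M$, which does not contain $w$. This proves (3).

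**Step 2: passing to manifolds.** Choose connected Nash manifolds $\mathcal A,\mathcal A'$ of symmetric matrices with $\nu(\mathcal A\times\mathcal A')>0$ and with $\dim\mathcal A+\dim\mathcal A'$ minimal. Both dimensions are at least 2 by Step 1. Restrict $\nu$ to this product.

By minimality and (F1), the marginals give no mass to lower-dimensional semialgebraic sets. By (F3), Fubini's theorem and Step 1, every semialgebraic subset of $\mathcal A\times\mathcal A'$ with empty interior is $\nu$-null. Hence every semialgebraic subset has the same mass as its interior.

Elementary families are zero sets of polynomials, and $\mathcal A$ is connected and analytic. It therefore suffices to place a nonempty open subset of $\mathcal A$ in one family $\mathcal F$. Then $\mathcal A\subset\mathcal F$ and $\mu(\mathcal F)>0$.

If $\{\operatorname{rank}(S-S')\le1\}$ has positive mass, it has interior. Fixing a suitable $S'$ puts an open subset of $\mathcal A$ in a family $\mathcal F_1$, and we are done.

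Otherwise, by (2), the interior of $\{\operatorname{rank}(S-S')=2\}$ has positive mass. On it, $L$ is an analytic semialgebraic map into the Grassmannian. On the interior of $\{\partial_SL=0\}$, the map $L(\cdot,S')$ is locally constant, so it takes countably many values for each $S'$. By (3) this interior is null, and hence $\{\partial_SL=0\}$ is null. The same applies to $\{\partial_{S'}L=0\}$.

We obtain nonempty connected open sets $\mathcal U\subset\mathcal A$ and $\mathcal U'\subset\mathcal A'$ such that, throughout $\mathcal U\times\mathcal U'$,
$$\operatorname{rank}(S-S')=2,\qquad\partial_SL\ne0,\qquad\partial_{S'}L\ne0.\tag{4}$$

**Step 3: the tangent spaces.** Fix $S\in\mathcal U$. Every tangent vector $D\in T_S\mathcal A$ vanishes, as a quadratic form, on $L(S,S')^\perp$ for all $S'\in\mathcal U'$. To see this, take a curve $S(t)$ with velocity $D$. By constant rank, each $\kappa\in L^\perp$ extends to a smooth curve with $(S(t)-S')\kappa(t)=0$. Differentiating and multiplying by $\kappa^\top$ gives $\kappa^\top D\kappa=0$.

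Take linearly independent $D_1,D_2\in T_S\mathcal A$. By (4), they vanish together on infinitely many linear subspaces of codimension two. If they were coprime, their common complex zero set would have pure codimension two. Each of these subspaces, complexified, would then be one of its finitely many components. So they have a common linear factor:
$$D_1=a\,m_1,\qquad D_2=a\,m_2,$$
with real linear forms $a,m_1,m_2$ and with $m_1,m_2$ independent.

A subspace on which both vanish lies in $a^\perp$ or in $m_1^\perp\cap m_2^\perp$. Thus $a\in L(S,S')$ for all values of $L$ except possibly one. By (4), the set where $L(S,\cdot)$ takes that value has empty interior. By continuity, $a\in L(S,S')$ for every $S'\in\mathcal U'$.

Every $D\in T_S\mathcal A$ now vanishes on infinitely many hyperplanes of $a^\perp$. Hence
$$D|_{a^\perp}=0\qquad\text{for all }D\in T_S\mathcal A.\tag{5}$$
The line $\mathbb Ra$ is the intersection of any two distinct planes $L(S,S'_1)$ and $L(S,S'_2)$. After shrinking $\mathcal U$, we may therefore take $a=a(S)$ analytic.

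Now fix $S'\in\mathcal U'$. The same argument with the roles exchanged gives a fixed vector $a'\ne0$ with $a'\in L(S,S')$ for all $S\in\mathcal U$.

**Step 4: integration.** Suppose first that $a(S)$ is parallel to $a'$ throughout $\mathcal U$. By (5), the restriction of $S$ to $a'^\perp$ is constant. So $\mathcal U$ lies in a family $\mathcal F_2$.

Otherwise, shrink $\mathcal U$ so that $a(S)$ and $a'$ form a basis of $L(S,S')$. As quadratic forms,
$$S-S'=\alpha\,a^2+\beta\,aa'+\gamma\,a'^2,$$
with $\alpha,\beta,\gamma$ analytic in $S$. Differentiate in any tangent direction and restrict to $a^\perp$. By (5),
$$a'\,(\beta\dot a+\dot\gamma a')=0\quad\text{on }a^\perp.$$
The form $a'$ is not zero on $a^\perp$, so
$$\beta\dot a+\dot\gamma a'\in\mathbb Ra.\tag{6}$$

If $\beta\ne0$ at some point, (6) gives $\dot a\in L$ in every tangent direction there. Then $\partial_SL=0$, contrary to (4). So $\beta\equiv0$, and (6) gives $\dot\gamma=0$.

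Thus $S_0=S'+\gamma a'^2$ is constant and $S=S_0+\alpha a^2$ on $\mathcal U$. So $\mathcal U$ lies in a family $\mathcal F_1$. ∎

#### A.2.4 Proof of Theorem 4.2

Put $a(s)=2s/(1+s)$ and $b(t)=t/(2-t)$. These are mutually inverse on $(0,1)$. Draw $(s,t)$ with density proportional to $(2s-t-st)^{-1/2}$ on
$$\{0<s<t<a(s)\}=\{0<b(t)<s<t<1\}.$$
The identity
$$2s-t-st=(1+s)\,(a(s)-t)=(2-t)\,(s-b(t))$$
shows that this density is integrable. It also gives both conditional laws:

- Given $s$, the density of $t$ is proportional to $(a(s)-t)^{-1/2}$ on $(s,a(s))$.
- Given $t$, the density of $s$ is proportional to $(s-b(t))^{-1/2}$ on $(b(t),t)$.

Let $n$ be independent and uniform on $\mathbb S^2$, and define
$$H=sI+(a(s)-s)\,nn^\top,\qquad H'=tI-(t-b(t))\,nn^\top.$$
The upper left $2\times2$ block of $H$ has eigenvalues $s$ and $a(s)-(a(s)-s)n_3^2$. Since $|n_3|$ is uniform on $[0,1]$, this pair has the law of $(s,t)$. The block of $H'$ has eigenvalues $b(t)+(t-b(t))n_3^2$ and $t$, and this pair also has the law of $(s,t)$.

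The laws of $H$ and $H'$ are invariant under orthogonal conjugation. So $W^\top HW$ and $W^\top H'W$ have the same law whenever $W\in\mathbb R^{3\times2}$ has orthonormal columns. By QR factorization this holds for every $W\in\mathbb R^{3\times2}$.

By Lemma 4.2, the random shapes $M_0^\top(I+\varepsilon H)M_0$ and $M_0^\top(I+\varepsilon H')M_0$ produce the same view law. They range over three-dimensional semialgebraic sets, parametrized by $(s,\pm n)$ and $(t,\pm n)$. All eigenvalues of $H$ and $H'$ lie in $(0,1)$.

The smaller eigenvalue of $H$ is double, whereas the larger eigenvalue of $H'$ is double. Since $C\mapsto M_0^\top CM_0$ is injective, the two sets are disjoint. ∎

### A.3 Unknown Pose Proofs

If $\Omega(V,\mathcal X)$ is nonempty, then $V$ has a view of rank 2. So Lemma 4.1 applies to every $V$ that we need to consider.

#### A.3.1 Proof of Lemma 4.4

Let $P$ be carried by the exclusive set $\mathcal X$. Suppose $Q\ne P$ has diffuse pose and the same view law. The measures $P_1=(P-Q)^+$ and $Q_1=(P-Q)^-$ are nonzero, mutually singular and $J$-invariant. They have the same image under $\pi$.

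Choose a $\sigma$-compact set $K\subset\mathcal X$ that carries $P_1$ and is $Q_1$-null. Replacing $K$ by $K\cap JK$ makes it $J$-invariant. Then $Q_1$ is carried by the Borel set
$$C=\{M\notin K:\ \pi M\in\pi K\}.$$
The invariant law that dominates $Q$ also gives $C$ positive mass. By Fubini's theorem, some $V$ has $RV\in C$ for a set of $R$ of positive measure.

For each such $R$, take $M\in K$ with $\pi M=\pi RV$. If $S(M)=S(V)$, the third rows of $M$ and $RV$ agree up to sign. Then $RV\in\{M,JM\}\subset K$, which is false. Hence $R\in\Omega(V,\mathcal X)$, contradicting exclusivity. ∎

#### A.3.2 Proof of Theorem 4.3

By part 2 of Lemma 4.1, the rank-3 matrices whose shapes lie in a given $\mathcal H^2$-null Borel set form an exclusive set. Lemma 4.4 gives the first claim.

For the second, let the first $N-1$ columns of $M_0$ have rank 3. Let $M=R(M_0+ce_N^\top)$, with $R$ uniform on $O(3)$ and $c$ independent and uniform on $\mathbb S^2$. Let $u$ be the third row of $R$. Define $c'=c+\lambda u$, where $\lambda>0$ is chosen so that $|c'|=2$.

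The matrix $M'=R(M_0+c'e_N^\top)$ has the same view as $M$. Given $R$, the projection of $c$ on $u^\perp$ has a density, so $c'$ has a density on the sphere of radius 2. Hence $M'$ has diffuse pose. The shape of $M_0+ce_N^\top$ determines $c$, so the two shape laws are mutually singular. ∎

#### A.3.3 Proof of Theorem 4.4

Remove the matrices of rank below 3 from $\mathcal X$. Suppose that $\Omega(V,\mathcal X)$ has positive measure. By Fubini's theorem there is a unit vector $\omega$ such that the elements of $\Omega(V,\mathcal X)$ with first row $\omega$ have uncountably many third rows.

All the matrices of $\mathcal X$ matched to these elements have first row $\omega^\top V$. They therefore have countably many shapes. Each shape accounts for at most eight third rows by Lemma 4.1, a contradiction. So $\mathcal X$ is exclusive and Lemma 4.4 applies. ∎

#### A.3.4 Proofs of Corollaries 4.1 and 4.2

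For Corollary 4.1, let $\mathcal X$ consist of the configurations that satisfy the distance constraints and in which each chosen vector $x_p-x_q$ is nonzero and not parallel to the first axis. Diffuse pose gives $P(\mathcal X)=1$.

Fix the first row and put $x_0=0$. The point $x_1$ is determined up to a rotation about the first axis. Such a rotation preserves the first row and the shape, so we may fix $x_1$. Each later $x_j$ lies on a circle, possibly a point, in a plane orthogonal to $x_p-x_q$. Its first coordinate confines it to a second plane, not parallel to the first. This leaves at most two positions. There are thus at most $2^{N-1}$ shapes, and Assumption 3-B holds.

For Corollary 4.2, analyticity shows that the map is an immersion on an open set of full measure. On that set its fibers are discrete, hence countable. Let $\mathcal X$ consist of the matrices $Rf(\zeta)$ for which $\zeta$ and the first row of $R$ form a point of that set. It is $\sigma$-compact and satisfies Assumption 3-B. ∎

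#### A.3.5 Proof of Theorem 4.5

**Part 1.** Let $\theta\in\mathbb R^d$ be the coefficient vector of $g$, and put $t=3N+1$. Call $(\theta,R_1,\dots,R_t)$ *bad* if there are $V$, distinct $\zeta_1,\dots,\zeta_t$, and $O_1,\dots,O_t\in O(3)$ with
$$\pi O_if(\zeta_i)=\pi R_iV,\qquad i=1,\dots,t.\tag{7}$$
The bad set is $\sigma$-compact.

Fix the $R_i$. The unknowns $(V,\zeta_i,O_i)$ range over a set of dimension $3N+t(k+3)$. Polynomials of degree $t-1$ interpolate arbitrary values at $t$ distinct points. So, for each value of the unknowns, (7) is a system of $2Nt$ independent affine equations in $\theta$.

Locally we can solve for $2Nt$ coordinates of $\theta$ as Lipschitz functions of the unknowns and the other coordinates. The bad $\theta$ therefore lie in countably many Lipschitz images of subsets of a Euclidean space of dimension
$$d-2Nt+3N+t(k+3)\le d-t+3N<d.$$
They form a null set. By Fubini's theorem, for almost every $\theta$, almost no tuple $(R_i)$ is bad. Fix such a $\theta$.

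Let $\mathcal X$ be the set of rank-3 matrices of the form $Of(\zeta)$. Suppose $\Omega(V,\mathcal X)$ has positive measure. We can then choose $8t$ of its elements that have distinct third rows and contain no bad $t$-tuple. Each element is matched to some $\zeta$ for which $S(f(\zeta))$ is a rival of $V$.

By Lemma 4.1, each $\zeta$ serves at most eight elements. So at least $t$ distinct values of $\zeta$ occur, which produces a bad tuple. Hence $\mathcal X$ is exclusive, and Lemma 4.4 applies.

**Part 2.** Let $\zeta_0$ be an interior point near which $f_0$ is $C^1$. The pair $(f(\zeta_0),df(\zeta_0))$ has a density, so $f(\zeta_0)$ almost surely has rank 3.

Consider the map $(\zeta,R)\mapsto\pi Rf(\zeta)$ at $(\zeta_0,I)$. The rotations contribute three independent derivatives, because a skew-symmetric $3\times3$ matrix whose first two rows vanish is zero. Given $f(\zeta_0)$, the other $k\ge2N-3$ derivatives have a joint density. So the map is almost surely a submersion on a neighborhood $\mathcal N$ of $(\zeta_0,I)$.

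On the event $(\zeta,R)\in\mathcal N$, the view therefore has a density. On this event, replace the third row of $M$ by an independent standard Gaussian vector. The modified part of the law has a density on $\mathbb R^{3\times N}$, so the new law has diffuse pose. It has the same view law. Its shapes are unbounded, whereas the original shapes are bounded. ∎

### A.4 Unlabeled Points

#### A.4.1 Proof of Corollary 4.3

If a positive measure has finitely supported projections along two non-parallel directions, then it is finitely supported. Its distinct atoms project to distinct points along all but finitely many directions. By Fubini's theorem and the pose assumption, a competitor with the true image law therefore almost surely has exactly $N+1$ atoms, with masses $c_0,\dots,c_N$. For both the truth and the competitor, the atoms correspond bijectively to those of the image.

Label the atoms uniformly at random among the labelings that respect the masses, and subtract point $0$. This can be done from the image alone, so the two labeled laws have the same view law.

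The true labeled law is an average of finitely many images of $P$ under maps $M\mapsto MG$ with $G$ invertible. These maps commute with rotations and with $\pi$. They preserve rank, the pose assumptions, Assumption 2-B and exclusivity.

Assumption 2-B and exclusivity are also preserved by finite unions. Each positive result of Section 4.3 was proved by exhibiting an exclusive set. Theorem 4.1 or Lemma 4.4 therefore shows that the two labeled laws coincide. Forgetting the labels proves the claim. ∎
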